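# Resolving Many Well-Separated Long Edges from Few Image Columns: A Multiscale Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sublinear edge detectors read only a few columns of an image. For a single edge, every choice of columns is optimal in the worst case. With many edges this fails, since different sets of edges may look identical on the columns that were read. We construct explicit sets of columns, whose number does not depend on the image size, that resolve every image with at most $J$ well-separated edges. The edges must cross the image from side to side and be graphs of polynomials of bounded degree, or algebraic arcs of bounded degree with no complex singularity in a fixed disc around the image. If every two edges are somewhere $\exp(O(\log^{1+\gamma}J))$ pixels apart, for a fixed $\gamma>0$, then polylogarithmically many columns suffice. At separation $J^{O(1)}$, $(\log J)^{O(\log\log J)}$ columns suffice. At such budgets polynomial separation is necessary, and in large images equispaced sampling needs $J^{1/3-o(1)}$ strips. For additive edges of a common known contrast in Gaussian noise, our columns attain exactly the optimal single-edge value of the worst-case Kullback–Leibler criterion. When the edges come from a known separated dictionary, a greedy matched filter recovers all of them.

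**Key words.** edge detection, sublinear algorithms, design of experiments, discrete tomography, expanders

## 1. Introduction.

A long edge can be found without looking at most of the image. Horev, Nadler, Arias-Castro, Galun, and Basri [8] turned this observation into an algorithm, which detects edges in a few equispaced strips and matches the detections across strips. They also asked which pixels should be sampled. For images with a single straight fiber, they proved that any set of whole columns maximizes a worst-case Kullback–Leibler (KL) divergence.

The images that motivate such algorithms, of power lines or biological filaments, contain many edges. Then the positions of the columns matter. Edges that meet in a sampled column can mask or imitate one another, and different images may give the same data. This leads to the question studied here: how many fixed columns are needed to resolve *every* image with $J$ edges, at the finite resolution of a pixel grid, and where should they be placed?

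The usual probabilistic argument does not answer it. A choice of $k$ columns in an $n\times n$ image involves only $k\log n$ bits, whereas there are about $n^{2J}$ images with $J$ straight edges. Arguments based on generic position do apply, but they concern exact measurements.

We show that very few columns suffice if their positions have sparse binary expansions. We call such a set a *comb*. Our main result, Theorem 4.1, is an incidence bound for combs that tolerates rounding. It covers any family of curves whose pairwise differences are comparable to polynomials of bounded degree, including circular and elliptic arcs that extend past the image by a fixed margin. It gives the following tradeoff, in which separation is the largest vertical distance between two edges, so that edges may cross freely.

| Edges | Number of columns | Separation in pixels |
|---|---|---|
| straight | $O(\log^4J)$ | $\exp(O(\log^2J))$ |
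| curved, fixed $0<\gamma\le1$ | $(\log J)^{O(1/\gamma)}$ | $\exp(O(\log^{1+\gamma}J))$ |
| curved | $(\log J)^{O(\log\log J)}$ | $J^{O(1)}$ |

Section 3 shows that polynomial separation cannot be avoided at these budgets and that equispaced strips need polynomially many columns. It then treats straight edges by a simplified comb. Section 4 proves the general theorem. Section 5 applies it to noisy images with additive edges of a common known contrast. We obtain exact optimality for the many-edge version of the criterion of [8], a recovery algorithm for edges from a dictionary, and least squares localization of step edges without a dictionary. We also prove a quasi-polynomial stability bound that needs no separation. Section 6 discusses what remains open.

**1.1. Related work.** Wang, Trouvé, Amit, and Nadler [14] extended strip sampling to curved edges. The closest results on ambiguity among many edges come from discrete tomography. By point–line duality, reading a column of an arrangement of lines amounts to taking an X-ray of a planar point set. Matoušek, Přívětivý, and Škovroň [11] proved that $k$ generic directions determine every set of $2^{\Omega(k/\log k)}$ points from exact X-rays. A classical cube construction shows that about $\log J$ directions are always necessary. Alpers and Larman [1] constructed lattice directions with ambiguous sets of polynomial size, and section 3.1 uses their pigeonhole method.

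The same question arises for sorting-based embeddings of point sets; see [4], [9]. Dym et al. [4] obtain quantitative stability, with distortion of order $J^2$, from order $J^2$ projections in fixed dimension. We are not aware of an earlier quantitative guarantee for polylogarithmically many projections, or of one for nonlinear families of curves.

Combinatorially, our theorem says that a certain graph between edges and pixels is a lossless expander. Explicit lossless expanders are known over finite fields [6], and related properties of Reed–Solomon codes are studied in [10], [3]. Those arguments rest on exact algebraic identities, which rounding to pixels destroys. Our use of expansion for recovery follows [2] and [12]. The device of charging a pair to the smaller side of a split is also well known, for example from pair decompositions [13] and locally decodable codes [5]. The new ingredients are the comb and the use of these charges to compress the position of a collision.

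## 2. Problem setup.

Let $n$ be a power of two. An *edge* is a function $f:[0,1]\to[0,n)$, so heights are measured in pixels. Pixel column $i\in\{0,\dots,n-1\}$ has abscissa $i/n$. We write $\|g\|=\sup_{[0,1]}|g|$ and take $\log$ to base 2. A set of edges is *$w$-separated* if $\|f-f'\|\ge w$ for any two distinct members.

**Definition 2.1.** A family $\mathcal F$ of real functions on $[0,1]$ is *$(d,\Lambda)$-tame* if for all distinct $f,f'\in\mathcal F$ there is a complex polynomial $P$ of degree at most $d$ with
$$|P(x)|\le|f(x)-f'(x)|\le\Lambda|P(x)|,\qquad 0\le x\le1.$$

Polynomials of degree at most $d$ form a $(d,1)$-tame family. Appendix A shows that algebraic arcs of bounded degree are tame, provided they are holomorphic in a fixed disc around $[0,1]$. Throughout, $d\ge1$ and $\Lambda$ are fixed. Constants $\kappa$, and those implied by $O(\cdot)$ and $\asymp$, may depend on them.

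The *fiber* of $f$ is the image $a_f(i,j)=\mathbf 1\{j=\lfloor f(i/n)\rfloor\}$. A set $S\subset\mathcal F$ of fibers of contrast $\mu>0$ produces
$$I=\mu a_S+\xi,\qquad a_S=\sum_{f\in S}a_f, \tag{2.1}$$
where the entries of $\xi$ are independent $N(0,\sigma^2)$. Step edges are treated in section 5.3.

A sampling scheme is a fixed set $A$ of pixels. Norms $\|\cdot\|_1$, $\|\cdot\|_2$ and inner products of images are taken over $A$. The worst-case divergence between two images is
$$\mathrm{KL}_{J,w}(A)=\frac{\mu^2}{2\sigma^2}\min\|a_S-a_{S'}\|_2^2, \tag{2.2}$$
where the minimum is over distinct $S,S'\subset\mathcal F$ of size at most $J$ whose union is $w$-separated. Restricting to $S=\emptyset$ and one straight fiber $S'$ gives the criterion of [8].

## 3. A multiscale approach to column sampling.

**3.1. Limitations of sampling schemes.** In this subsection $\mathcal F$ is the family of straight edges and $w$ is a positive integer. We first show that a budget of $nJ^{o(1)}$ pixels forces polynomial separation, wherever the pixels are placed.

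**Proposition 3.1.** *Let $G=\lfloor\sqrt J\rfloor$ and suppose $Gw\le n$. If $|A|\le nk$ and $\mathrm{KL}_{J,w}(A)>0$, then $kw\ge G/(2\log(J+1))$.*

*Proof.* The image contains at least $n/(2Gw)$ disjoint bands of $Gw$ rows. One of them, starting at row $y$, has at most $2Gwk$ sampled pixels. The $G^2$ lines with both end heights in $\{y,y+w,\dots,y+(G-1)w\}$ lie in this band and are $w$-separated. Their subsets must give different data, so $2^{G^2}\le(J+1)^{2Gwk}$. ∎

For equispaced strips in a large image, even a large separation does not help.

**Proposition 3.2.** *Let $A$ consist of $C\ge2$ strips of width $L$, starting at columns $0,\Delta,\dots,(C-1)\Delta$, where $\Delta\ge n/(2C)$. Put $G=\lceil8C\log(2C)\rceil$. If $n\ge3wGCL$ and $J\ge G^2C$, then $\mathrm{KL}_{J,w}(A)=0$.*

*Proof.* Consider the $G^2C$ lines $f(x)=w(anx/\Delta+b)$, with integers $0\le a<G$ and $0\le b<GC$. They lie in the image and are $w$-separated. Since $wGL\le\Delta$, such a line stays in row $w(ac+b)$ throughout strip $c$. The data of a subset therefore consist of at most $2GC^2$ counts, each between $0$ and $G$. As $G+1<(2C)^4$, we have $(G+1)^{2GC^2}<2^{G^2C}$. Thus two subsets give the same data. ∎

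In large images, then, equispaced sampling needs $C\ge J^{1/3-o(1)}$ strips. The following property rules out such ambiguities.

**Definition 3.3.** Distinct functions $f,f'$ *$\delta$-collide* at $t$ if $|f(t)-f'(t)|\le\delta\|f-f'\|$. A finite set $T\subset[0,1]$ is *$(N,\delta,\varepsilon)$-isolating* if every tame family $\mathcal F$ with $|\mathcal F|\le N$ admits lists $B_f\subset T$, $f\in\mathcal F$, such that

1. $|B_f|\le\varepsilon|T|$ for every $f$;
2. whenever $f,f'$ $\delta$-collide at $t\in T$, we have $t\in B_f\cup B_{f'}$.

A disjoint union of isolating sets is isolating with the same parameters.

**3.2. A simplified comb.** For integers $r\ge1$ and $m\ge4$, define the *windows*
$$E_\nu=\{(2\nu-1)m+1,\dots,2\nu m\},\qquad \nu=1,\dots,r,$$
and put $M=2rm$. The *comb* with base point $x_0\in[0,1/2]$ is
$$T_{r,m}(x_0)=\Big\{x_0+\sum_{\nu=1}^r2^{-e_\nu}\ :\ e_\nu\in E_\nu\Big\}. \tag{3.1}$$
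It has $m^r$ points. They lie in $[x_0,x_0+2^{-m})$ and differ by multiples of $2^{-M}$. The *truncations* of a comb point $t$ are $x_\nu=x_0+\sum_{j<\nu}2^{-e_j}$. They satisfy
$$2^{-e_\nu}\le t-x_\nu\le2^{1-e_\nu}. \tag{3.2}$$

If two lines meet at $t$, their distance at $x_\nu$ is proportional to $2^{-e_\nu}$. The next lemma shows that one of the two lines can specify this distance, up to a constant factor, from a short list.

We use the standard pair of shifted dyadic grids. For $\tau\in\{0,1\}$, grid $\tau$ consists of the intervals
$$2^{-l}\big([j,j+1)+(-1)^l\tau/3\big),\qquad j,l\in\mathbb Z.$$
Both halves of a grid interval belong to the same grid. Let $\mathcal C$ be a finite set whose members have real values $y(f)$, and let the *population* of an interval be the number of members with values in it. A grid interval $Q\ni y(f)$ is *light for $f$* if the half of $Q$ containing $y(f)$ has at most half the population of $Q$. Its *rank* is the number of larger intervals of the same grid that are light for $f$.

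**Lemma 3.4.** *(a) In each grid, at most $\log|\mathcal C|$ intervals are light for $f$. One of rank $p$ has population at most $2^{-p}|\mathcal C|$.*

*(b) If $h=|y(f)-y(f')|>0$, some grid interval of length in $(h,6h]$ contains both values and is light for $f$ or for $f'$.*

*Proof.* Descend through the grid intervals containing $y(f)$. The population at least halves after each light interval and never drops below one. This proves (a).

For (b), choose $2^{-l}\in(3h,6h]$. At this level, end points of the two grids are at least $2^{-l}/3>h$ apart. Hence one of the grids has an interval containing both values. Take the smallest such interval in that grid. The values lie in different halves of it, and one half has at most half the population. ∎

We call a member for which the interval in (b) is light an *owner* of that interval.

**Proposition 3.5.** *For families of straight lines, the comb $T_{2,m}(x_0)$ is $(N,2^{-4m-2},\kappa\log^2N/m)$-isolating.*

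*Proof.* Suppose $f,f'$ collide at $t$, with $\delta=2^{-M-2}$. Their difference is not constant, so it equals $g(x)=\beta(x-z)$ with $\beta\neq0$. The collision gives $|t-z|\le\delta(1+|t-z|)$, and hence $|t-z|\le2^{-M-1}$. By (3.2),
$$|g(x_1)|\asymp|\beta|2^{-e_1},\qquad |g(x_2)|\asymp|\beta|2^{-e_2}.$$

Apply Lemma 3.4(b) to the whole family three times: to the slopes, to the heights at $x_1$, and to the heights at $x_2$. One of the two lines, say $f$, owns two of the three intervals. Put $t$ in $B_f$.

By Lemma 3.4(a), an owned interval has at most $2\log N$ possible lengths, once its abscissa is known. If $f$ owns the first two intervals, the ratio of their lengths leaves $O(\log^2N)$ choices for $e_1$. Otherwise it owns the third and one other. Then each $e_1$, which determines $x_2$, leaves $O(\log^2N)$ choices for $e_2$. Thus $|B_f|=O(m\log^2N)$, out of $m^2$ points. ∎

Taking $m$ of order $\log^2N$ gives the first row of the table in section 1.

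## 4. Theoretical analysis.

Two changes are needed for the general result. Curved edges may meet several times, and tangentially. Also, to reach polynomial separation, all windows must share one allowance of $\log N$ light intervals.

**Theorem 4.1.** *Let $N\ge4$, $0<\varepsilon<1$, and $2\le\theta\le\log N$. There are $r$, $m\ge d+3$, and $\delta\le2^{-2rm}$ with*
$$m^r\le(\log N)^{\kappa\log\log N/\log\theta},\qquad \delta\ge N^{-\kappa\theta}, \tag{4.1}$$
*such that $T_{r,m}(x_0)$ is $(N,\delta,\varepsilon)$-isolating for every $x_0\in[0,1/2]$. Here $\kappa$ depends only on $d,\Lambda,\varepsilon$.*

The parameters are given explicitly in (4.6). We first describe how two tame curves approach each other.

**Lemma 4.2.** *Let $g$ be the difference of two distinct members of a tame family, and let $z_j$ be the roots of its polynomial $P$. For all $t,x\in[0,1]$,*
$$|g(x)|\asymp\|g\|\prod_j\frac{|x-z_j|}{\max(1,|t-z_j|)}. \tag{4.2}$$
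*In particular, there is $c_1=c_1(d,\Lambda)\in(0,1]$ such that, if all roots are at distance at least $\eta\le1$ from $t$, then*
$$|g(t)|\ge c_1\eta^d\|g\|. \tag{4.3}$$

*Proof.* The function $|g|$ is comparable to a constant multiple of the product in (4.2). So it suffices to show that the maximum of this product over $x\in[0,1]$ is of order one. Each factor is at most 2. Some $x\in[0,1]$ is at distance at least $1/(2d)$ from all roots. Since also $|x-z_j|\ge|t-z_j|-1$, each factor at this $x$ is at least $1/(4d)$. This proves (4.2). Setting $x=t$ gives (4.3). ∎

*Proof of Theorem 4.1.* Let $\ell=\lceil\log N\rceil$ and $r=2q+d$, with $q\ge d$ and $m\geq d+3$ to be chosen. Let $\delta=2^{-H}$ be the largest power of two with $6\delta<c_12^{-d(M+3)}$. Then $M\le H\le dM+O(1)$. By (4.3),
$$|g(t)|\le6\delta\|g\|\quad\Longrightarrow\quad\text{some root is within }2^{-M-3}\text{ of }t. \tag{4.4}$$
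For a given $g$, this can happen at no more than $d$ points of the comb.

Fix a tame family $\mathcal F$ with $|\mathcal F|\le N$. We assign each collision to one of its two curves, and then count the points assigned to a curve.

**Step 1: Active scales.** Let $V_f(s)$ be the number of $h\in\mathcal F$ with $\|h-f\|\le s$. Call $s\in2^{\mathbb Z}$ *active* for $f$ if $V_f(\delta s)\le V_f(4s)/2$. By telescoping,
$$\sum_{s\in2^{\mathbb Z}}\log\frac{V_f(4s)}{V_f(\delta s)}=(H+2)\log|\mathcal F|.$$
Hence each curve has at most $(H+2)\ell$ active scales.

Suppose $\|h-h'\|\le2s$ and $s$ is inactive for both curves. Then $\|h-h'\|\le2\delta s$. Otherwise their balls of radius $\delta s$ would be disjoint, and both would lie in the ball of radius $4s$ around either curve. The scale would then be active for the curve with the less populated ball.

Now let $f,f'$ $\delta$-collide at $t$. Put $g=f-f'$, and let $s$ be the power of two with $s/2<\|g\|\le s$. By the preceding paragraph, $s$ is active for at least one of the curves.

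Suppose it is active only for $f$. We then put $t$ in $B_f$. To count these points, fix for the pair $(f,s)$ one curve $h$ for which $s$ is inactive and $s/2<\|f-h\|\le s$. Then $\|f'-h\|\le2\delta s$, so
$$|f(t)-h(t)|\le3\delta s\le6\delta\|f-h\|.$$
By (4.4), at most $d$ points arise for each $(f,s)$. This case contributes at most $d(H+2)\ell$ points to $B_f$. From now on, $s$ is active for both curves.

**Step 2: The profile of a collision.** For each root $z_j$, let $b_j$ be $\lfloor\log(1/|t-z_j|)\rfloor$, clipped to the range $[0,M+3]$. Pad with zeros to obtain a vector $b$ of length $d$, and define
$$\Phi_b(e)=\sum_{j=1}^d\min(e,b_j).$$
By (4.4), some $b_j$ equals $M+3$. Therefore $\Phi_b$ is strictly increasing on $[0,M]$.

Call window $\nu$ *regular* if $|b_j-e|\ge3$ for all $j$ and all $e\in E_\nu$. This depends only on $b$. Since $m\ge4$, each $b_j$ spoils at most one window, so at least $2q$ windows are regular.

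Consider the $j$th factor of (4.2) at $x=x_\nu$, for a regular window.

- If $b_j\ge e_\nu+3$, then $|t-z_j|\le2^{-e_\nu-3}$. By (3.2), the factor is of order $2^{-e_\nu}$.
- If $b_j\le e_\nu-3$, then $|t-z_j|>2^{-b_j-1}\ge2(t-x_\nu)$. The factor is of order $\min(1,|t-z_j|)\asymp2^{-b_j}$.

Consequently, in every regular window,
$$|g(x_\nu)|\asymp s\,2^{-\Phi_b(e_\nu)}. \tag{4.5}$$

**Step 3: Choosing the responsible curve.** We define nested sets $\mathcal F=\mathcal C_1\supset\dots\supset\mathcal C_{r+1}$, all containing $f$ and $f'$. For an irregular window, set $\mathcal C_{\nu+1}=\mathcal C_\nu$. For a regular window, $g(x_\nu)\ne0$, so we may apply Lemma 3.4(b) to the set $\mathcal C_\nu$ and the heights at $x_\nu$. This gives an interval $Q_\nu$ owned by $f$ or $f'$. Set
$$\mathcal C_{\nu+1}=\{h\in\mathcal C_\nu: h(x_\nu)\in Q_\nu\}.$$
By (4.5), the integer
$$o_\nu=\log(|Q_\nu|/s)+\Phi_b(e_\nu)$$
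is $O(1)$ in absolute value.

One of the two curves, say $f$, owns at least $q$ of the intervals. Put $t$ in $B_f$, and *mark* $q$ windows whose intervals $f$ owns. For a marked window, let $p_\nu$ be the rank of $Q_\nu$ for $f$ within $\mathcal C_\nu$. Lemma 3.4(a) gives $|\mathcal C_{\nu+1}|\le2^{-p_\nu}|\mathcal C_\nu|$. Hence
$$\sum_{\nu\text{ marked}}p_\nu\le\ell.$$

**Step 4: Compressing the position.** Form a record consisting of

- the scale $s$, the vector $b$, and the set of marked windows;
- the grid of $Q_\nu$ and the integer $o_\nu$, for each regular window;
- the rank $p_\nu$, for each marked window;
- the exponent $e_\nu$, for each unmarked window.

We claim that $\mathcal F$, $f$, and the record determine $t$, without knowledge of $f'$. Suppose $x_\nu$ and $\mathcal C_\nu$ are known, as they are for $\nu=1$.

For an irregular window, $e_\nu$ is recorded and the set does not change. For a regular unmarked window, $e_\nu$ and $o_\nu$ give the length of $Q_\nu$. This identifies $Q_\nu$, since it contains $f(x_\nu)$. For a marked window, the rank identifies $Q_\nu$ among the light intervals of $f$. Its length and $o_\nu$ give $\Phi_b(e_\nu)$, and hence $e_\nu$. In each case we obtain $x_{\nu+1}$ and $\mathcal C_{\nu+1}$. As $x_{r+1}=t$, the claim follows.

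The scale $s$ is active for $f$, so the number of possible records is at most
$$(H+2)\ell\,(M+4)^d\,\kappa^r\binom{\ell+q}{q}m^{r-q}.$$
Add the points from Step 1 and use $\binom{\ell+q}{q}\le(3(\ell+q)/q)^q$. For some $\kappa_1=\kappa_1(d,\Lambda)$, we get
$$\frac{|B_f|}{m^r}\le\kappa_1\ell M^{d+1}\left(\frac{\kappa_1(\ell+q)}{qm}\right)^q.$$

**Step 5: Choice of parameters.** For a large constant $K$, take
$$q=\left\lceil\frac{(2d+3)\log\ell}{\log\theta}\right\rceil,\qquad m=\left\lceil\frac{K\theta(\ell+q)}q\right\rceil. \tag{4.6}$$
Then $2d+3\le q=O(\log\ell)$ and $M=O(K\theta\ell)=O(K\ell^2)$. Since $\theta^q\ge\ell^{2d+3}$,
$$|B_f|/m^r\le O(K^{d+1})\,(\kappa_1/K)^q.$$
This is at most $\varepsilon$ once $K$ is large in terms of $d,\Lambda,\varepsilon$. Finally, $m=O(K\ell^2)$, $r=O(\log\ell/\log\theta)$, and $H=O(K\theta\ell)$, which give (4.1). ∎

## 5. The complete sampling scheme.

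Let $J\ge4$ and $2\le\theta\le\log J$. Let $d^*$ be the smallest power of two larger than $d$, and put
$$c_0=c_1(8d^*)^{-d}/d^*,\qquad \varepsilon=c_0/12<1/8.$$
Take $r,m,\delta$ from Theorem 4.1 with $N=7J^2$. For straight edges, Proposition 3.5 may be used instead. Set $w_0=\lceil25J/(c_0\delta)\rceil$, and assume throughout this section that
$$w_0\le w\le n,\qquad 1\le L\le n/w_0.$$

The scheme $A$ reads a strip of $L$ adjacent columns starting at each point of the combs $T_{r,m}(j/(2d^*))$, $0\le j<d^*$. Since $w_0\ge2^M$, these points are pixel abscissas and the strips are disjoint. The number of strips $C$ and the required separation satisfy
$$C=d^*m^r\le(\log J)^{O(\log\log J/\log\theta)},\qquad w_0\le J^{O(\theta)}.$$
The choices $\theta=\max(2,\log^\gamma J)$ and $\theta=2$ give the last two rows of the table in section 1.

Let $T$ be the set of the $k=CL$ sampled abscissas. It is a disjoint union of combs, so it is $(N,\delta,\varepsilon)$-isolating.

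**5.1. Optimality.**

**Theorem 5.1.** *For every $w$-separated tame set $S$ of at most $N$ edges, and all real contrasts $c_f$,*
$$\frac34k\sum_{f\in S}|c_f|\le\Big\|\sum_{f\in S}c_fa_f\Big\|_1\le k\sum_{f\in S}|c_f|. \tag{5.1}$$
*Hence $\mathrm{KL}_{J,w}(A)=k\mu^2/(2\sigma^2)$ for every nonempty tame family $\mathcal F$. If $\mathcal F$ contains the horizontal lines, no scheme with $nk$ pixels has a larger value.*

*Proof.* The upper bound in (5.1) is the triangle inequality. Two edges sharing a pixel at $t$ differ there by less than $1\le\delta w$, so they collide. Thus at most one edge through that pixel has $t\notin B_f$. Summing over the edges through the pixel,
$$\Big|\sum c_f\Big|\ge\sum|c_f|-2\sum_{f:\,t\in B_f}|c_f|.$$
Now sum over the sampled pixels and use $|B_f|\le k/8$. This proves (5.1).

If $S$ and $S'$ differ by one edge, then $\|a_S-a_{S'}\|_2^2=k$. If they differ by more, the entries of $a_S-a_{S'}$ are integers, so $\|a_S-a_{S'}\|_2^2\ge\|a_S-a_{S'}\|_1\ge3k/2$. This evaluates (2.2).

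The last assertion is the argument of [8]. Any scheme with $nk$ pixels has a row with at most $k$ of them. Compare the empty image with the fiber along that row. ∎

In the worst case, then, $J$ separated fibers are no harder to tell apart than one fiber is from pure noise.

**5.2. A greedy algorithm and its complexity.** Suppose the edges belong to a known finite dictionary $\mathcal D$ that is tame and $w$-separated.

> **Greedy edge recovery**
>
> **Input:** the sampled pixels of $I$, the contrast $\mu$, and $\mathcal D$.
>
> 1. Set $\hat S=\emptyset$.
> 2. For each $f\in\mathcal D$, compute the response $\pm\langle a_f,I-\mu a_{\hat S}\rangle/(\mu k)$, with the minus sign if $f\in\hat S$.
> 3. If some $f$ has response at least $2/3$, switch its membership in $\hat S$ and return to step 2. Otherwise output $\hat S$.

**Theorem 5.2.** *Let $0<\alpha<1$, and let $S\subset\mathcal D$ in (2.1) have at most $J$ members. If*
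$$\mu\ge17\sigma\sqrt{\ln(2|\mathcal D|/\alpha)/k},$$
*then with probability at least $1-\alpha$ the algorithm outputs exactly $S$. It uses $O(nk+J^2k|\mathcal D|)$ arithmetic operations and curve evaluations.*

*Proof.* By the Gaussian tail bound, with probability at least $1-\alpha$ we have $|\langle a_f,\xi\rangle|\le\mu k/12$ for all $f\in\mathcal D$. Assume this event. Put $U=a_S-a_{\hat S}$. The response of $f$ is within $1/12$ of $R_f=\pm\langle a_f,U\rangle/k$.

Switching $f$ changes $\|U\|_2^2$ by $k(1-2R_f)$. Every switch has $R_f\ge7/12$, so it decreases $\|U\|_2^2$ by at least $k/6$. The initial value is at most $kJ^2$. Hence there are at most $6J^2$ switches, which gives the running time. It also gives $|S\triangle\hat S|\le7J^2=N$ at termination. By (5.1) and integrality,
$$\sum_{f\in S\triangle\hat S}R_f=\frac{\|U\|_2^2}k\ge\frac34|S\triangle\hat S|.$$
If $\hat S\ne S$, some $R_f$ is at least $3/4$. Its response is then at least $2/3$, contradicting termination. ∎

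*Remark 1.* Fix $0<\beta<1$, and let $\mathcal D$ consist of the lines whose end heights are multiples of $w=\lceil n^\beta\rceil$. Take $\theta=2$ and $J\le n^{c\beta}$, for a small absolute constant $c$. With $L=1$, the algorithm reads $n^{1+o(1)}$ pixels and runs in sublinear time $n^{2-\beta+o(1)}$. For general $L$, the required contrast is $O(\sigma\sqrt{\ln n/k})$ at fixed $\alpha$. This is the same order as the single-edge threshold of [8] for the same number of columns.

**5.3. Step edges without a dictionary.** Fix a tame family $\mathcal F$ with heights in $[0,n-w]$. An *edge map* is a $w$-separated set $S\subset\mathcal F$ of at most $J$ edges, with signs $\chi_f=\pm1$. It defines the piecewise constant function
$$u_S(x,y)=\sum_{f\in S}\chi_f\mathbf 1\{y\ge f(x)\}.$$
For two edge maps, whose union need not be separated, put
$$W_t=\int_0^n|u_S(t,y)-u_{S'}(t,y)|\,dy,\qquad \overline W=\frac1k\sum_{t\in T}W_t.$$

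**Theorem 5.3.** *If $\overline W<c_0\delta w/8$, there is a sign-preserving bijection $\pi:S\to S'$ with*
$$\sum_{f\in S}\|f-\pi f\|\le2\overline W/c_0.$$

*Proof.* Put $\rho=\delta w/4$. The sampled columns form $d^*>d$ groups of equal size, separated by gaps of at least $1/(4d^*)$. For any difference $g$ of two edges, one group is therefore at distance at least $1/(8d^*)$ from all the roots. By (4.3),
$$\frac1k\sum_{t\in T}\min(|g(t)|,\rho)\ge c_0\min(\|g\|,\rho). \tag{5.2}$$

Give each edge of $S$ a *charge* equal to its sign, and each edge of $S'$ the opposite of its sign. Pair $f\in S$ with $f'\in S'$ when $\|f-f'\|<w/2$. An edge has at most one partner. The pairs and the unpaired edges are called *clusters*. Edges in different clusters are at least $w/2$ apart.

For a cluster $Z$ that is a pair with opposite charges, define
$$\rho_Z=\min(\|f-f'\|,\rho),\qquad v_Z(t)=\min(|f(t)-f'(t)|,\rho).$$
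For every other cluster, set $\rho_Z=v_Z(t)=\rho$.

Take lists for the family $S\cup S'$, and call a cluster *free* at $t$ if $t$ is in none of its lists. Each cluster is free in all but at most $2\varepsilon k$ columns. At $t$, the heights of edges in different free clusters differ by more than $\delta w/2=2\rho$.

Choose one edge $f$ from each free cluster, and multiply the tent $(\rho-|y-f(t)|)_+$ by its charge. Let $\phi$ be the sum of these functions. Their supports are disjoint, so $\phi$ is 1-Lipschitz and $|\phi|\le\rho$. Also $\phi(n)=0$. Integration by parts gives
$$\sum_{\text{edges }f}\operatorname{charge}(f)\,\phi(f(t))=-\int_0^n\phi'(y)\,(u_S-u_{S'})(t,y)\,dy\le W_t.$$
A free cluster contributes at least $v_Z(t)$ to the left side. Any other contributes at least $-2\rho_Z\ge v_Z(t)-3\rho_Z$. Averaging over $t$ and using (5.2),
$$\overline W\ge(c_0-6\varepsilon)\sum_Z\rho_Z=\frac{c_0}2\sum_Z\rho_Z.$$
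By hypothesis, $\sum_Z\rho_Z<\rho$. So every cluster is a pair with opposite charges and $\rho_Z=\|f-f'\|$. These pairs define $\pi$. ∎

Let $\mathcal N$ be the number of distinct patterns $\mathbf 1\{j\ge f(i/n)\}$ on $A$, as $f$ ranges over $\mathcal F$. For polynomials of degree $d$, these patterns are determined by at most $n^2$ hyperplanes in $\mathbb R^{d+1}$, so $\mathcal N=n^{O(d)}$.

**Corollary 5.4.** *Suppose $I_{ij}=\mu u_S(i/n,j)+\xi_{ij}$ for an edge map $S$, with known $\mu\ge\sigma\sqrt{8\ln(3\mathcal N/\alpha)/k}$. Let $\hat S$ be a least squares fit on $A$ among all edge maps. With probability at least $1-\alpha$, there is a sign-preserving bijection from $S$ to $\hat S$ with total error $\sum\|f-\pi f\|\le6J/c_0$.*

*Proof.* There are at most $(3\mathcal N)^J$ candidate sampled images. One with $\|u_S-u_{S'}\|_2^2>Jk$ fits as well as the truth with probability at most $\exp(-\mu^2Jk/(8\sigma^2))$. By a union bound, with probability at least $1-\alpha$,
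$$\|u_S-u_{\hat S}\|_1\le\|u_S-u_{\hat S}\|_2^2\le Jk.$$
Rounding the edge heights to pixels changes each $W_t$ by at most $2J$. Thus $\overline W\le3J<c_0\delta w/8$, and Theorem 5.3 applies. ∎

**5.4. Edges without separation.** For multisets $S,S'$ of $J$ curves, define
$$D(S,S')=\min_\pi\sum_f\|f-\pi f\|,\qquad D_t(S,S')=\min_\pi\sum_f|f(t)-(\pi f)(t)|,$$
where $\pi$ ranges over bijections. The second quantity compares the sorted heights in column $t$.

**Proposition 5.5.** *Let $T$ be $(2J,\delta,1/8)$-isolating. For any two multisets of $J$ curves from a tame family,*
$$\max_{t\in T}D_t\le D\le(1+1/\delta)^{1+\log_4J}\max_{t\in T}D_t.$$

*Proof.* The first inequality is immediate. Put $\omega=\max_tD_t$. We build a matching in rounds. Suppose the pairs matched so far have total cost $\Sigma$, and $p$ curves remain on each side. Since $D_t$ is the $L^1$ distance between the counting functions of the heights, the remaining multisets have $D_t\le\omega+\Sigma$.

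Some $t$ lies in the lists of at most $p/4$ of the $2p$ remaining curves. Take an optimal matching of the remaining heights in that column. At least $3p/4$ of its pairs consist of equal curves or do not collide at $t$. These pairs have total cost at most $(\omega+\Sigma)/\delta$, and we add them to the matching.

Each round multiplies $\omega+\Sigma$ by at most $1+1/\delta$ and divides $p$ by at least four. ∎

*Remark 2.* Identify polynomials with their coefficient vectors. For each fixed dimension and $0<\gamma\le1$, Theorem 4.1 and Proposition 5.5 give $(\log J)^{O(1/\gamma)}$ explicit projections that determine every $J$-point multiset, with distortion $\exp(O(\log^{2+\gamma}J))$. Compared with [4], the distortion is larger, but the number of projections falls from polynomial to polylogarithmic.

## 6. Discussion.

For one edge, the positions of the sampled columns do not affect the worst-case divergence. For $J$ separated edges in a large image, moving the strips from equispaced positions to a comb reduces their required number from a power of $J$ to a power of $\log J$. The proof uses only orders of magnitude of distances, which is why it survives rounding and applies to nonlinear families.

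We obtain polylogarithmically many columns at slightly superpolynomial separation, and polynomial separation with slightly more than polylogarithmically many columns. We do not know whether both can be achieved at once. The constants are large, and we make no claim that these combs are practical at current image sizes. The estimator of Corollary 5.4 is not known to be efficiently computable. Edges that end inside the image, and edges that occlude one another rather than add, also remain to be treated.

## Appendix A. Algebraic arcs are tame.

**Proposition A.1.** *Fix an integer $D\ge1$ and $R>1/2$. Consider the real functions on $[0,1]$ that extend holomorphically to $|z-1/2|<R$ and whose graphs lie on algebraic curves of degree at most $D$. They form a $(D^2,\Lambda)$-tame family, with $\Lambda$ depending only on $D$ and $R$.*

*Proof.* Let $g=f-f'$. We may assume that $g$ is not constant. The graphs of $f$ and $f'+c$ lie on irreducible curves of degree at most $D$. These curves coincide for at most one $c$, because a nonvertical irreducible curve is not invariant under a nonzero vertical translation. For every other $c$, Bézout's theorem shows that $g=c$ has at most $p=D^2$ solutions. Perturbing $c$ shows that $g$ takes every value at most $p$ times, counted with multiplicity.

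We use Cartwright's theorem [7, Chapter 2]: if $\sum a_j\zeta^j$ is holomorphic in the unit disc and takes each value at most $p$ times, then its modulus is at most
$$A_p\max_{j\le p}|a_j|\,(1-|\zeta|)^{-2p},$$
where $A_p$ depends only on $p$.

Fix $1/2<R_1<R_2<R$, and let $\Omega_s$ be the open disc of radius $s$ about $1/2$. After rescaling, this theorem and Cauchy's estimates give
$$\sup_{\Omega_{R_2}}|g|\le\kappa\sup_{\Omega_{1/2}}|g|,$$
with $\kappa=\kappa(D,R)$.

Let $P$ be the monic polynomial with the zeros of $g$ in $\Omega_{R_1}$, and put $h=g/P$. Then $\deg P\le p$. The modulus of $P$ is bounded below on $\partial\Omega_{R_2}$ and above on $\Omega_{1/2}$. By the maximum principle, $h$ satisfies the same inequality as $g$, with another constant.

The function $\ln(\sup_{\Omega_{R_2}}|h|/|h|)$ is nonnegative and harmonic in $\Omega_{R_1}$. It is bounded by a constant at some point of $\overline{\Omega}_{1/2}$. By Harnack's inequality, it is bounded by a constant on all of $\overline{\Omega}_{1/2}$. Thus $|g|$ is comparable on $[0,1]$ to a constant multiple of $|P|$. ∎

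The only singularities of a circular or elliptic arc are at the two real abscissas where its tangent is vertical. The proposition therefore covers all such arcs that continue past both sides of the image by a fixed fraction of its width.

## References

[1] A. Alpers and D. G. Larman, *The smallest sets of points not determined by their X-rays*, Bull. Lond. Math. Soc., 47 (2015), pp. 171–176.

[2] R. Berinde, A. C. Gilbert, P. Indyk, H. Karloff, and M. J. Strauss, *Combining geometry and combinatorics: A unified approach to sparse signal recovery*, in Proceedings of the 46th Allerton Conference, 2008.

[3] J. Brakensiek, Y. Chen, M. Dhar, and Z. Zhang, *Combinatorial Bounds for List Recovery via Discrete Brascamp–Lieb Inequalities*, preprint, arXiv:2510.13775, 2025.

[4] N. Dym, M. Wellershoff, E. Tsoukanis, D. Levy, and R. Balan, *Quantitative Bounds for Sorting-Based Permutation-Invariant Embeddings*, preprint, arXiv:2510.22186, 2025.

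[5] O. Goldreich, H. Karloff, L. J. Schulman, and L. Trevisan, *Lower bounds for linear locally decodable codes and private information retrieval*, Comput. Complexity, 15 (2006), pp. 263–296.

[6] V. Guruswami, C. Umans, and S. Vadhan, *Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes*, J. ACM, 56 (2009), article 20.

[7] W. K. Hayman, *Multivalent Functions*, 2nd ed., Cambridge University Press, Cambridge, 1994.

[8] I. Horev, B. Nadler, E. Arias-Castro, M. Galun, and R. Basri, *Detection of long edges on a computational budget: A sublinear approach*, SIAM J. Imaging Sci., 8 (2015), pp. 458–483.

[9] C. G. Lester and R. H. Sørensen, *How Many Sorted Projections Determine Any n Points in k Dimensions?*, preprint, arXiv:2611.06470, 2026.

[10] B. Lund and A. Potukuchi, *On the list recoverability of randomly punctured codes*, in Proceedings of APPROX/RANDOM, 2020.

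[11] J. Matoušek, A. Přívětivý, and P. Škovroň, *How many points can be reconstructed from k projections?*, SIAM J. Discrete Math., 22 (2008), pp. 1605–1623.

[12] M. Sipser and D. A. Spielman, *Expander codes*, IEEE Trans. Inform. Theory, 42 (1996), pp. 1710–1722.

[13] K. R. Varadarajan, *A divide-and-conquer algorithm for min-cost perfect matching in the plane*, in Proceedings of the 39th IEEE Symposium on Foundations of Computer Science, 1998.

[14] Y.-Q. Wang, A. Trouvé, Y. Amit, and B. Nadler, *Detecting curved edges in noisy images in sublinear time*, J. Math. Imaging Vision, 59 (2017), pp. 373–393.
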